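\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\aut}{\operatorname{aut}}
\newcommand{\cI}{\mathcal I}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\title{Unbiased spectral statistics as subgraph counts:\\
the limit of matrix formulas}
\author{Claude}
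\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum-variance unbiased estimators of the Hilbert--Schmidt independence
criterion (HSIC), of its square, and of the fourth spectral moment of kernel
cross-covariance can be evaluated with three matrix products. We ask which
other spectral polynomials can be treated in this way, and show that there
are none beyond affine combinations of these three. For every other target,
and all but finitely many sample sizes, no formula in matrix products,
entrywise products and sums gives the estimator, and evaluating it is at least
as hard as counting four-cliques. At the sixth moment, the obstruction is
caused entirely by the unknown feature means.

More generally, the estimator of every polynomial of degree $m$ in the squared
singular values involves graphs of treewidth proportional to $m$. Under the
exponential time hypothesis, no computable sequence of such estimators can be
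evaluated with exponent $o(m/\log m)$. Matrix formulas of bounded degree can
always reduce the bias to $O(n^{-4})$, and this order is optimal for every
moment from the sixth on. If permutation invariance is dropped, exact
unbiasedness and efficiency arbitrarily close to one are available in cubic
time. For a single covariance operator the answer is different: the treewidth
stays bounded exactly when the target is nearly multilinear in the eigenvalues.
\end{abstract}

\section{Introduction}

Unbiased kernel statistics are often much cheaper than their definitions
suggest. The estimators of HSIC and squared distance covariance are sums over
four distinct observations, but they take quadratic time
\citep{SongEtAl2012,SzekelyRizzo2014}. \citet{Zhang2026} recently went one step
further. He reduced the eight-observation estimators of squared HSIC and of a
fourth spectral moment to three products of U-centered Gram matrices. Since
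higher moments describe the spectrum in finer detail, it is natural to ask how
far this reduction extends.

Let $O_i=(X_i,Y_i)$, $i\in[n]=\{1,\ldots,n\}$, be independent copies of
$(X,Y)$. Let $k$ and $\ell$ be bounded measurable positive-definite kernels,
with feature maps $\phi$ and $\psi$ into separable Hilbert spaces. The
cross-covariance operator and its spectral moments are
\[
 C=\E\{\phi(X)\otimes\psi(Y)\}-\E\phi(X)\otimes\E\psi(Y),
 \qquad S_{2j}=\tr\{(CC^\ast)^j\}.
\]
Thus $S_2$ is HSIC. A \emph{spectral polynomial} is an element $f$ of
$\Lambda=\R[p_1,p_2,\ldots]$, graded by $\deg p_j=j$. Its target $f(C)$ is its
value at $p_j=S_{2j}$. Equivalently, $f$ is a symmetric polynomial in the
squared singular values $x_1,x_2,\ldots$, with $p_j=\sum_i x_i^j$.

If $f$ has degree $m$ and $n\ge4m$, exactly one permutation-invariant statistic
$\widehat f_n$ is unbiased for $f(C)$ under every law. It is a U-statistic and
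has minimum variance among unbiased estimators \citep{Halmos1946}. It depends
on the data through the Gram matrices $K=(k(X_i,X_j))$ and
$L=(\ell(Y_i,Y_j))$.

A \emph{matrix formula} starts from $K$, $L$, the identity $I$ and the all-ones
matrix $J$. It applies finitely many linear combinations, transpositions,
matrix products and entrywise products, and returns the sum of the entries of
the result. Its coefficients and its length may depend on $n$. Traces, row
sums, U-centering and products of such scalars can all be expressed in this
way. The formulas of \citet{Zhang2026} cover
\begin{equation}\label{eq:list}
 \operatorname{span}\{1,\ S_2,\ S_2^2,\ S_4\},
\end{equation}
the spectral polynomials of degree at most two.

Even if individual higher moments are difficult, suitable combinations of them
might be easy. This does happen for a single covariance operator. There, every
elementary symmetric function of the eigenvalues is estimated without bias by a
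multiple of its sample version. Our main task is to show that no comparable
cancellation occurs for cross-covariance.

Expanding distinct-label sums into homomorphism counts is standard, and
\citet{Zhang2026} uses it for the fourth moment. \citet{CDM2017} showed that a
linear combination of such counts is as hard as its hardest term with a nonzero
coefficient. \citet{ChenZhangLiu2025} use the expansion and treewidth to bound
the cost of exact U-statistics. The relation between matrix operations and
graph invariants is studied by \citet{Geerts2021}. For individual patterns,
matrix methods count cycles with up to seven edges and matchings with up to
five \citep{AYZ1997,Arvind2020}. In spectral estimation without centering,
\citet{KhetanOh2019} give matrix formulas up to order seven, and
\citet{KongValiant2017} avoid the complete U-statistic by summing only over
increasing cycles. The closest classification known to us is the dichotomy of
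\citet{Curticapean2021} for immanants, which concerns individual irreducible
characters. We rely on this framework. The new step is to determine, for an
arbitrary spectral target, that hard terms survive.

The results are as follows.
\begin{itemize}
\item The list \eqref{eq:list} is complete. The estimator of every other
spectral polynomial has a term containing a four-clique.
\item The largest treewidth among the terms is of order $m$, uniformly over all
spectral polynomials of degree $m$.
\item The least worst-case bias of a bounded-degree matrix formula for $S_{2m}$,
$m\ge3$, has order exactly $n^{-4}$. A randomized estimator avoids this bias
with arbitrarily little extra variance.
\item For a single covariance operator, the treewidth is bounded above and below
in terms of the distance of the target from multilinearity.
\end{itemize}

Section~\ref{sec:expansion} computes the coefficients of the graph expansion.
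Sections~\ref{sec:classification} and~\ref{sec:growth} give the classification
and the growth of the cost. Section~\ref{sec:relax} treats biased and randomized
estimators, and Section~\ref{sec:single} treats one covariance operator. The
longer arguments are in the appendices.

\section{Graph expansion of the unbiased estimator}\label{sec:expansion}

\subsection{Graph sums and matrix formulas}

A \emph{graph} has edges colored $K$ or $L$ and no isolated vertices. Loops and
parallel edges are allowed. For a graph $G$ with vertex set $[v]$, $v=v(G)$, put
\[
 M_G=\prod_{K\text{-edges }ab}K_{ab}\prod_{L\text{-edges }ab}L_{ab}.
\]
This is a monomial in the entries of two generic symmetric matrices. Let
$\hom(G)$ be its sum over all relabelings $[v]\to[n]$, and let $\inj(G)$ be its
sum over the injective ones. The empty graph has $\hom=1$. Write $\aut(G)$ for
the number of vertex permutations preserving $G$, and $\theta(G)$ for the
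expectation of $M_G$ when the vertices carry independent observations.

The treewidth of $G$ is that of its underlying simple graph. It is at most two
if and only if $G$ contains no subdivided four-clique, and if and only if $G$ is
a minor of a series--parallel network; see \citet{Bodlaender1998}. The next
lemma is standard.

\begin{lemma}\label{lem:basic}
\textup{(a)} The polynomials $\hom(G)$, for nonisomorphic graphs with at most
$n$ vertices, are linearly independent.
\textup{(b)} The matrix formulas are exactly the linear combinations of the
$\hom(G)$ with $G$ of treewidth at most two.
\end{lemma}

\begin{proof}
In a nontrivial linear relation, take $G$ with the most vertices. The monomial
$M_G$ occurs in $\hom(G)$ and in no other term, which proves (a).

For (b), expand the linear combinations in a formula. Matrix products are series
compositions and entrywise products are parallel compositions, so each term is a
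series--parallel network with edges labeled $K$, $L$, $I$ or $J$. The label $I$
contracts an edge, the label $J$ deletes it, and an isolated vertex contributes
a factor $n$. The resulting graphs are precisely the minors of such networks.
\end{proof}

\subsection{An explicit formula for the coefficients}

For a square matrix $A$, let $f[A]$ be the value of $f$ at $p_j=\tr(A^j)$.
Brackets placed before a polynomial extract a coefficient, and
$(n)_a=n(n-1)\cdots(n-a+1)$.

\begin{proposition}[Graph coefficients]\label{prop:coefficients}
Let $f$ have degree $m$ and let $n\ge4m$. Then
$\widehat f_n=\sum_G\gamma_n(G)\hom(G)$, where the sum is over isomorphism
classes and
\begin{equation}\label{eq:gamma}
 \gamma_n(G)=\frac{(-1)^{v}}{\aut(G)}
 \sum_{\alpha_1,\ldots,\alpha_v\ge1}
 \frac{\prod_a(\alpha_a-1)!}{(n)_{|\alpha|}}\,
 [t^\alpha M_G]\,f[KVLV],
 \qquad V=\diag(t)+tt^{\mathsf T}.
\end{equation}
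Only graphs with the same number $j\le m$ of edges of each color contribute.
The estimator does not depend on the diagonals of $K$ and $L$.
\end{proposition}

\begin{proof}
Substitute the two terms defining $C$ into each trace. This gives
$f(C)=\sum_Ha_H\theta(H)$, where each $H$ is a disjoint union of alternating
cycles and paths, without loops and with at most $4m$ vertices. Hence
\begin{equation}\label{eq:inj}
 \widehat f_n=\sum_Ha_H\frac{\inj(H)}{(n)_{v(H)}},
\end{equation}
which uses no diagonal entry. Let $\hom_t(H)$ denote $\hom(H)$ with an extra
factor $t_i$ for each vertex sent to $i$. The same substitution gives the
polynomial identity
\begin{equation}\label{eq:generating}
 f[KWLW]=\sum_Ha_H\hom_t(H),\qquad W=\diag(t)-tt^{\mathsf T}.
\end{equation}

M\"obius inversion over partitions $\pi$ of the vertex set reads
\[
 \inj(H)=\sum_\pi\hom(H/\pi)\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!.
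\]
A partition with $H/\pi\cong G$ corresponds to $\aut(G)$ vertex maps carrying
$H$ onto $G$. The number of such maps with fiber sizes $\alpha$ is
$[t^\alpha M_G]\hom_t(H)$. By \eqref{eq:inj} and \eqref{eq:generating}, we obtain
\eqref{eq:gamma} with $W$ in place of $V$ and an extra sign $(-1)^{|\alpha|}$.
Replacing $t$ by $-t$ absorbs this sign and turns $W$ into $-V$.
\end{proof}

For example, take $f=p_1$ and $M_G=K_{12}L_{12}$. Formula \eqref{eq:gamma} gives
$1/(n)_2+2/(n)_3+2/(n)_4=1/\{n(n-3)\}$, the normalization of U-centering. For
$f=p_1^2$ and the alternating four-cycle it gives $4/(n)_6+16/(n)_7+16/(n)_8$,
which is the last row of the coefficient table in \citet{Zhang2026}.

\subsection{Linkings and active graphs}

To study cancellation, we write each coefficient as an inner product with $f$.
For a partition $\lambda$ with $r_i$ parts equal to $i$, put
$p_\lambda=\prod_ip_{\lambda_i}$ and $\zeta_\lambda=\prod_i(2i)^{r_i}r_i!$.
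Declare the $p_\lambda$ orthogonal, with
$\inner{p_\lambda}{p_\lambda}=\zeta_\lambda$, and define
\[
 q_j=\sum_{\lambda\vdash j}p_\lambda/\zeta_\lambda .
\]

Let $G$ have $j$ edges of each color, and let $d_a$ be the degree of vertex $a$.
A \emph{link} is a pair consisting of a $K$-half-edge and an $L$-half-edge. It is
\emph{local} if both lie at the same vertex. A \emph{linking} $\beta$ is a set of
$2j$ disjoint links. Following edges and links alternately divides the edges into
cycles. The numbers of $K$-edges in these cycles form a partition
$\lambda(\beta)$ of $j$. For $0\le i\le2j$, set
\begin{equation}\label{eq:T}
 T_i(G)=\sum_{|\tau|=i}\ \prod_a(d_a-\tau_a-1)!\
 \sum_{\beta\supseteq\tau}p_{\lambda(\beta)}.
\end{equation}
Here $\tau$ ranges over sets of disjoint local links, and $\tau_a$ is the number
of its links at $a$.

\begin{proposition}\label{prop:linking}
There is a constant $c_G>0$, depending only on $G$, such that for every
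symmetric matrix $A$,
\begin{equation}\label{eq:linking}
 [M_G]f[KALA]=c_G\sum_\beta\inner{f}{p_{\lambda(\beta)}}
 \prod_{\text{links of }\beta}A_{ab},
\end{equation}
where $a,b$ are the vertices of the link. Consequently,
\begin{equation}\label{eq:gamma-T}
 \gamma_n(G)=\frac{(-1)^{v}c_G}{\aut(G)}
 \sum_{i=0}^{2j}\frac{\inner{f}{T_i(G)}}{(n)_{4j-i}}.
\end{equation}
Moreover, $T_0(G)$ is a positive multiple of $q_j$.
\end{proposition}

\begin{proof}
Give each edge $e=ab$ its own variable $z_e$. Replace $K$ by the sum of
$z_e(\mathsf E_{ab}+\mathsf E_{ba})$ over the $K$-edges, where the
$\mathsf E_{ab}$ are matrix units, and do the same for $L$. The coefficient of
$\prod_ez_e$ is then the coefficient of $M_G$ times a positive integer that
depends only on $G$.

For $f=p_\lambda$, a contributing term places the edges, each with an
orientation, in the positions of the traces. This placement determines a linking
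of type $\lambda$. Each such linking arises $\zeta_\lambda$ times: we assign its
cycles to traces of the right lengths, and choose a first $K$-edge and a
direction in each cycle. This proves \eqref{eq:linking}. There are $(2^jj!)^2$
placements, and hence $(2^jj!)^2/\zeta_\lambda$ linkings of type $\lambda$. This
gives the claim about $T_0$.

Finally, take $A=V$, so that $A_{ab}=t_a\mathbf 1\{a=b\}+t_at_b$. Choosing the
first summand on the links in $\tau$ gives the exponents
$\alpha_a=d_a-\tau_a$. Substitution in \eqref{eq:gamma} proves
\eqref{eq:gamma-T}.
\end{proof}

\begin{definition}
The graph $G$ is \emph{active} for $f$ if $\inner f{T_i(G)}\ne0$ for some $i$.
The \emph{width} $w(f)$ is the largest treewidth of an active graph.
\end{definition}

\begin{corollary}\label{cor:active}
Let $f$ have degree $m$.
\begin{enumerate}
\item[\textup{(a)}] If $G$ is active, then $\gamma_n(G)=0$ for at most $2m$
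values of $n\ge4m$.
\item[\textup{(b)}] If $M_G$ occurs in $f[KL]$, then $G$ is active.
\item[\textup{(c)}] If $f=p_m$, then $(-1)^{v(G)}\gamma_n(G)>0$ for every
$n\ge4m$ and every graph with $m$ edges of each color.
\end{enumerate}
\end{corollary}

\begin{proof}
The ratio $(n)_{4j}/(n)_{4j-i}$ is a polynomial in $n$ of degree $i$, which gives
(a). With $A=I$, only entirely local linkings contribute to \eqref{eq:linking}.
They all have the same weight in $T_{2j}(G)$, which gives (b). In (c), every term
of the sum in \eqref{eq:gamma-T} is nonnegative and the term $i=0$ is positive.
\end{proof}

Nonlocal links can join different components of a graph, so $T_i$ is not
multiplicative over disjoint unions. A signed sum removes this coupling.

\begin{lemma}[Multiplication by a power sum]\label{lem:ideal}
Let $\mathcal G$ be a class of graphs that is closed under adding components.
The span of all $T_i(G)$, where $G\in\mathcal G$ has equally many edges of each
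color, is an ideal of $\Lambda$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the alternating cycle with $2j$ vertices. For a set $S$ of its
vertices, form $\Gamma_S$ by splitting each vertex of $S$ into two leaves. The
half-edges are unchanged, but the links at $S$ are no longer local. In
\eqref{eq:T}, a vertex of degree one or two always has weight one.
Inclusion--exclusion over $S$ therefore retains exactly those $\tau$ that contain
all $2j$ local links of $\Gamma$. These links close one cycle with $j$ $K$-edges,
so
\[
 \sum_S(-1)^{|S|}T_{i+2j}(G\sqcup\Gamma_S)=p_j\,T_i(G).\qedhere
\]
\end{proof}

\section{Spectral polynomials with a matrix formula}\label{sec:classification}

\subsection{The classification}

\begin{theorem}[Matrix formulas stop at degree two]\label{thm:classification}
Let $f$ be a spectral polynomial of degree $m$, and consider sample sizes
$n\ge4m$.
\begin{enumerate}
\item[\textup{(a)}] If $m\le2$, then $\widehat f_n$ is a matrix formula for
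every $n$.
\item[\textup{(b)}] If $m\ge3$, then some active graph contains a four-clique,
and $\widehat f_n$ is a matrix formula for at most $2m$ values of $n$.
\item[\textup{(c)}] For the moment $S_{2m}$ with $m\ge3$, there is no such value
of $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is due to \citet{Zhang2026}; it also follows because graphs with at most
four edges have treewidth at most two.

Let $\cI$ be the ideal of Lemma~\ref{lem:ideal} for the graphs containing a
four-clique. We show that $\cI$ contains every homogeneous polynomial of degree
at least three. Proposition~\ref{prop:linking} gives $q_j\in\cI$ for all
$j\ge3$.

\smallskip\noindent\emph{Degree three.}
The first element is
\[
 u_1=48q_3=p_1^3+6p_1p_2+8p_3.
\]

Next color the four-clique with a $K$-star and an $L$-triangle, and consider
$T_3$. At each triangle vertex, the $K$-edge is linked to one of two $L$-edges.
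The eight choices have equal weights. Two of them produce three paths $KL$, whose
six completions sum to $p_1^3+3p_1p_2+2p_3$. The other six produce the paths
$KLK$, $KL$ and $L$. Here two completions close the path $KL$ on itself, and four
form a single cycle, giving $2p_1p_2+4p_3$. Thus $\cI$ contains
\[
 u_2=2p_1^3+18p_1p_2+28p_3,\qquad u_2-2u_1=6(p_1p_2+2p_3).
\]

Finally, color the four-clique with two three-edge paths, and consider $T_4$.
There are two choices of a local link at each vertex and then two completions, so
$T_4$ is a sum of $32$ terms of weight one. Two edges of the clique share at most
one vertex. A cycle with just one $K$-edge therefore needs one of the two links
outside $\tau$, and $p_1^3$ cannot occur. Hence $u_3=T_4=a\,p_1p_2+b\,p_3$ for
integers with $a+b=32$. Since $3$ does not divide $32$, we have $b\ne2a$. So
$u_1,u_2,u_3$ are independent and span degree three.

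\smallskip\noindent\emph{Degree four.}
All multiples of $p_1$ of degree four now lie in $\cI$. Modulo these, $32q_4$
equals $p_2^2+4p_4$.

For a second relation, color the four-clique with a $K$-matching and an
$L$-four-cycle, add two separate $K$-edges, and consider $T_4$. Each clique vertex
links its $K$-edge to one of its two $L$-edges. This leaves two open paths with
$L$-edges at their ends, containing $a$ and $b$ $L$-edges, say. The $24$
completions through the two separate $K$-edges sum to $8p_ap_b+16p_{a+b}$. Of the
$16$ choices, two select no $L$-edge twice and give $(a,b)=(2,2)$. Twelve select
one $L$-edge twice and give $(3,1)$. The other two give a closed cycle of type
$p_2$ together with $(1,1)$. Therefore
\[
 T_4=2(8p_2^2+16p_4)+12(8p_1p_3+16p_4)+2p_2(8p_1^2+16p_2).
\]
Modulo $p_1$, this is $48p_2^2+224p_4$, which is independent of $p_2^2+4p_4$.

\smallskip\noindent\emph{Higher degrees.}
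Let $j\ge5$ and use induction. If $\lambda\vdash j$ has at least two parts,
deleting its smallest part leaves degree at least three, so $p_\lambda\in\cI$.
Since $q_j\in\cI$, also $p_j\in\cI$.

\smallskip\noindent\emph{Conclusion.}
The degree-$m$ part of $f$ lies in $\cI$ and is not orthogonal to $f$. Hence some
graph $G$ containing a four-clique is active. Suppose that a matrix formula agrees
with $\widehat f_n$ on all pairs of Gram matrices. These pairs contain an open
set, so the agreement is a polynomial identity. Its terms of degree at most $2m$
involve graphs with at most $4m\le n$ vertices. Lemma~\ref{lem:basic} then forces
$\gamma_n(G)=0$. Parts (a) and (c) of Corollary~\ref{cor:active} finish the proof.
\end{proof}

\begin{remark}
The exceptional sample sizes in (b) cannot be omitted. In degree three there are
only two four-clique coefficients, up to exchanging colors. For each fixed $n$,
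some nonzero combination of $p_1^3$, $p_1p_2$ and $p_3$ makes both vanish.
\end{remark}

\begin{remark}
The theorem remains true if both kernels are fixed Gaussian kernels on
$\R^{n-1}$. Their off-diagonal Gram entries fill an open set, and resetting the
diagonal to one is an allowed matrix operation.
\end{remark}

\subsection{A sixteen-point example and the role of centering}

Let $A$ be the adjacency matrix of either the $4\times4$ rook's graph or the
Shrikhande graph, a standard test pair in this area \citep{Arvind2020}. Both are
strongly regular with parameters $(16,6,2,2)$ and least eigenvalue $-2$. Thus
$K=L=A+2I$ is a Gram matrix. Every intermediate result of a matrix formula is a
combination of $I$, $J$ and $A$, with the same coefficients for the two data
sets. This remains so if we allow inverses and arbitrary entrywise or spectral
functions.

The two estimates of $S_6$ are nevertheless different. The only six-edge graph of
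treewidth greater than two is the four-clique, and its three colorings have
positive coefficients. The rook's graph has eight four-cliques, while the
Shrikhande graph has none.

This obstruction comes from the unknown means. For the uncentered operator
$\E\{\phi(X)\otimes\psi(Y)\}$, the same derivation gives \eqref{eq:gamma} with
$V=\diag(t)$. All links are then local, so all degrees are even and the
four-clique does not occur in degree three. Every spectral polynomial of degree
three therefore has a matrix formula in the uncentered problem.

\section{Growth of the computational cost}\label{sec:growth}

A graph sum of treewidth $w\ge1$ can be evaluated in $O(n^{w+1})$ operations by
dynamic programming \citep{Diaz2002}. Hence $\widehat f_n$ costs
$O(n^{w(f)+1})$. The next theorem shows that no choice of target reduces this
exponent by more than a constant factor.

\begin{theorem}[Linear width]\label{thm:width}
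There is an absolute constant $c>0$ such that every spectral polynomial of degree
$m\ge3$ satisfies
\[
 \max(3,cm)\le w(f)\le2m.
\]
\end{theorem}

Appendix~\ref{app:width} contains the proof. Its main step compares two
probabilities for a random graph. The graph extends to an active one with
probability at least $256^{-m}$, whereas it has very small treewidth with an even
smaller probability.

To pass from width to hardness, we adapt the interpolation principle of
\citet{CDM2017} to coefficients that depend on $n$. For a graph $G$ on $[v]$ and
zero--one $N\times N$ matrices $A^{ab}$, define
\[
 \operatorname{col}(G;A)=\sum_{i_1,\ldots,i_v\in[N]}\
 \prod_{a<b\text{ adjacent in }G}A^{ab}_{i_ai_b}.
\]

\begin{proposition}\label{prop:reduction}
Let $f$ have rational coefficients and let $G$ be active. Then
$\operatorname{col}(G;A)$ can be computed from $O_f(1)$ values of $\widehat f_n$
at integer Gram matrices, with $n=O_f(N)$, and $O_f(N^2)$ further operations.
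\end{proposition}

This is proved in Appendix~\ref{app:reduction}. Deciding whether
$\operatorname{col}(G;A)>0$ is the partitioned subgraph isomorphism problem. We
use the following theorem of \citet{Marx2010}. Assume the exponential time
hypothesis (ETH), that 3-SAT has no subexponential algorithm. Then, on any
recursively enumerable class of graphs of unbounded treewidth $w$, this problem
cannot be solved in time $h(G)N^{o(w/\log w)}$ for any function $h$.

\begin{corollary}\label{cor:hard}
Consider spectral polynomials with rational coefficients.
\begin{enumerate}
\item[\textup{(a)}] Suppose $\deg f\ge3$ and $\widehat f_n$ can be evaluated in
$O(n^a)$ operations, where $a\ge2$. Then the four-cliques of an $N$-vertex graph
can be counted in $O(N^a)$ operations.
\item[\textup{(b)}] Let $f_1,f_2,\ldots$ be a computable sequence with degrees
$m_i\to\infty$. Under ETH, no algorithm evaluates their estimators in time
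$h(i)\,n^{o(m_i/\log m_i)}$, for any function $h$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $G$ from Theorem~\ref{thm:classification}. Use the given adjacency
matrix on the six pairs of its clique, and the all-ones matrix on the other pairs.
Then $\operatorname{col}(G;A)$ is $24N^{v-4}$ times the number of four-cliques.
For (b), a finite search finds an active graph of largest treewidth for each
$f_i$. Apply Theorem~\ref{thm:width}, Proposition~\ref{prop:reduction} and Marx's
theorem to these graphs.
\end{proof}

In particular, a cubic algorithm for any target outside \eqref{eq:list} would
count four-cliques in cubic time. We know of no such algorithm; see
\citet{EisenbrandGrandoni2004} for the standard approach by fast matrix
multiplication.

\section{Relaxing unbiasedness or permutation invariance}\label{sec:relax}

\subsection{The smallest bias of a matrix formula}

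For a matrix formula $F$, let $\mathcal B_n(F)$ be the supremum of
$|\E F(K,L)-f(C)|$ over all laws and all kernels with $|k|,|\ell|\le1$. The degree
of $F$ is its total degree in the matrix entries.

\begin{theorem}[Optimal order of the bias]\label{thm:bias}
\textup{(a)} For every spectral polynomial $f$, there are matrix formulas $F_n$ of
bounded length and degree such that $|F_n-\widehat f_n|=O_f(n^{-4})$, uniformly
over Gram matrices with entries in $[-1,1]$. In particular,
$\mathcal B_n(F_n)=O_f(n^{-4})$.

\textup{(b)} For the target $S_{2m}$, $m\ge3$, and any $D$, there are $c>0$ and
$n_0$ such that every matrix formula $F$ of degree at most $D$ has
$\mathcal B_n(F)\ge cn^{-4}$ for $n\ge n_0$.
\end{theorem}

\begin{proof}
For (a), keep only the terms of treewidth at most two in
Proposition~\ref{prop:coefficients}. An omitted graph has at least four vertices
of degree at least three. Since $\alpha_a=d_a-\tau_a\ge\lceil d_a/2\rceil$, every
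term of its coefficient has $|\alpha|\ge v+4$. Thus $\gamma_n(G)=O(n^{-v-4})$,
while $|\hom(G)|\le n^v$.

For (b), start from the four-clique colored by two paths. Replace one $K$-edge by
an alternating path of $2m-5$ edges that begins and ends with $K$. The resulting
graph $G_\ast$ has treewidth three, $m$ edges of each color, and $v=2m-2$
vertices. It admits one local link at each vertex, and $4m-v=v+4$. The terms of
\eqref{eq:gamma-T} have a common sign, so it remains to check that
$\inner{p_m}{T_v(G_\ast)}>0$. For $m=3$, label the $K$-edges $12,23,34$ and the
$L$-edges $13,14,24$. The local links $12\sim24$, $23\sim13$, $12\sim13$ and
$34\sim14$ leave two open paths, each with one $K$-end and one $L$-end. They can
be completed to a single cycle. The same linking extends along the subdivided
edge. Hence
\begin{equation}\label{eq:gstar}
 n^{v}|\gamma_n(G_\ast)|\ge c_1n^{-4}.
\end{equation}

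We may assume $D\ge2m$. Write $F-\widehat f_n=\sum_Gb_G\,n^{-v(G)}\hom(G)$, where
$G$ ranges over the finite set of graphs with at most $D$ edges. By
Lemma~\ref{lem:basic}(b), we can take $b_{G_\ast}=-n^v\gamma_n(G_\ast)$. The
functionals $\theta(G)$ are linearly independent on the models considered. To see
this, use the uniform law on $2D$ points and apply Lemma~\ref{lem:basic}(a).
Equivalence of norms in finite dimension now gives
\[
 \sup\Bigl|\sum_Gb_G\theta(G)\Bigr|\ge c_2\max_G|b_G|,
\]
with $c_2>0$ depending only on $D$. Also
$\E\{n^{-v(G)}\hom(G)\}=\theta(G)+O_D(1/n)$ uniformly over the models. Therefore
$\mathcal B_n(F)\ge\{c_2-O_D(1/n)\}\max_G|b_G|$, and \eqref{eq:gstar} completes
the proof.
\end{proof}

\subsection{Nearly efficient unbiased estimation in cubic time}

The other option is to keep unbiasedness and let the estimator depend on a random
split. The following construction combines color coding \citep{AYZ1995} with the
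variance identity for incomplete U-statistics \citep{Blom1976}.

Put $d=4m$ and $\bar t=\sum_it_i$, and let $f^{(j)}$ be the degree-$j$ part of
$f$. Define
\[
 \Psi(t)=\sum_{j=0}^m\bar t^{\,4(m-j)}f^{(j)}[K\overline WL\overline W],
 \qquad \overline W=\bar t\diag(t)-tt^{\mathsf T}.
\]
Draw $d$ disjoint blocks of $n_1=\lfloor n/d\rfloor$ labels uniformly at random.
Let $t^{(b)}$ be the uniform probability vector on block $b$, and compute
\begin{equation}\label{eq:block}
 \frac1{2^dd!}\sum_{\epsilon\in\{-1,1\}^d}\epsilon_1\cdots\epsilon_d\,
 \Psi\Bigl(\sum_b\epsilon_bt^{(b)}\Bigr).
\end{equation}

\begin{proposition}\label{prop:block}
Let $\widetilde f$ be the average of \eqref{eq:block} over $B$ independent draws.
It uses at most $Bm16^m$ matrix products. For every law and every pair of bounded
kernels,
\[
 \E\widetilde f=f(C),\qquad
 \Var(\widetilde f)\le\Bigl\{1+\frac{(2e)^{4m}}B\Bigr\}\Var(\widehat f_n).
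\]
\end{proposition}

\begin{proof}
Multiplication by $\overline W$ costs $O(n^2)$, so each value of $\Psi$ needs at
most $m$ matrix products. Let $g$ be the symmetric order-$d$ kernel of the
U-statistic \eqref{eq:inj}. By \eqref{eq:generating},
\[
 \Psi(t)=\sum_Ha_H\,\bar t^{\,d-v(H)}\hom_t(H)
 =\sum_{i_1,\ldots,i_d}g(O_{i_1},\ldots,O_{i_d})\,t_{i_1}\cdots t_{i_d}.
\]
By polarization, \eqref{eq:block} is the average of $g$ over tuples with one label
from each block. Its conditional mean given the data is $\widehat f_n$.

Let $\sigma_j^2$ be the variance of the $j$th Hoeffding component of $g$. The
variances of \eqref{eq:block} and of $\widehat f_n$ are
\[
 \sum_{j=1}^d\binom dj\frac{\sigma_j^2}{n_1^j}
 \qquad\text{and}\qquad
 \sum_{j=1}^d\binom dj^2\binom nj^{-1}\sigma_j^2 .
\]
The ratio of the $j$th coefficients is
$(n)_j/\{(d)_jn_1^j\}\le(2d)^j/(d)_j\le(2e)^d$. Averaging $B$ draws divides the
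excess variance by $B$.
\end{proof}

\section{A single covariance operator}\label{sec:single}

Now let $\Sigma$ be the covariance operator of $\phi(X)$, and evaluate $f$ at
$p_j=\tr(\Sigma^j)$. For degree $m$, the unbiased estimator exists when $n\ge2m$.

Section~\ref{sec:expansion} applies with one color and the same proofs. The
polynomials $f[KVLV]$ and $f[KL]$ become $f[KV]$ and $f[K]$. A link is any pair of
half-edges, and $\lambda(\beta)$ lists the numbers of edges in the cycles. For a
graph with $j$ edges, the sign in \eqref{eq:gamma-T} is $(-1)^{v+j}$ and the
denominators are $(n)_{2j-i}$, $0\le i\le j$. The cycle in Lemma~\ref{lem:ideal}
has $j$ vertices. The estimator may now depend on the diagonal of $K$.

Write $w_1(f)$ for the resulting width. Define the \emph{excess} of $f$ by
\[
 b(f)=\max\Bigl\{\sum_{i:\,\mu_i\ge1}(\mu_i-1):\
 x_1^{\mu_1}x_2^{\mu_2}\cdots\text{ occurs in }f\Bigr\}.
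\]
It vanishes exactly when $f$ is multilinear in the eigenvalues.

\begin{theorem}[Dichotomy for one operator]\label{thm:single}
\textup{(a)} For each $n\ge2m$, the estimator of $\tr(\Sigma^m)$ is a matrix
formula if and only if $m\le5$.

\textup{(b)} There is an absolute constant $c>0$ such that every nonconstant $f$
satisfies
\[
 c\,b(f)^{1/4}\le w_1(f)\le b(f)+2.
\]

\textup{(c)} Assume ETH. The estimators of a computable sequence
$f_1,f_2,\ldots$ with rational coefficients can be evaluated in time
$h(i)n^{O(1)}$, for some function $h$, if and only if $b(f_i)$ is bounded.
\end{theorem}

See Appendix~\ref{app:single} for the proof. Part (a) shows that an unknown mean
lowers the last order with a matrix formula from seven to five. For a single Schur
function, $b(f)$ is the number of boxes outside the first column. This is the
parameter that governs immanants in \citet{Curticapean2021}.

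\section{Discussion}

The three-product computation of \citet{Zhang2026} already covers every spectral
polynomial of cross-covariance whose minimum-variance unbiased estimator has a
matrix formula at all large sample sizes. Centering creates the first obstruction,
at the sixth moment. At high degrees, the presence of two Gram matrices rules out
the determinant-like exceptions that exist for one covariance operator.

These statements concern exact evaluation on Gram matrices of unrestricted rank.
They do not exclude fast algorithms for low-dimensional features.
Section~\ref{sec:relax} also shows that the statistical price of avoiding the hard
terms is small: either a bias of order $n^{-4}$ or a little randomization.

Two quantitative questions remain. The constant obtained in
Theorem~\ref{thm:width} is very small, and we have not determined which targets of
a given degree have least width. We also do not know whether the lower bound in
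Theorem~\ref{thm:single}(b) can be made linear in $b(f)$.

\appendix

\section{Linear width for every spectral polynomial}\label{app:width}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
An active graph has at most $2m$ edges, which gives the upper bound.
Theorem~\ref{thm:classification} gives $w(f)\ge3$, so we may assume that $m$
exceeds an absolute constant. We may also replace $f$ by its degree-$m$ part. By
Corollary~\ref{cor:active}(b), it suffices to find a monomial of $f[KL]$ whose
graph has treewidth at least $cm$.

Let $x^\mu$ be the lexicographically largest monomial of $f$. Then $\mu$ is a
partition of $m$. Suppose that it has $r$ parts of size at least two and $u$ parts
equal to one.

\medskip\noindent\emph{The case $u\ge m/2$.}
The coefficient of $x_1^{\mu_1}\cdots x_r^{\mu_r}$ in $f$ is a symmetric function
of degree $u$ in the remaining variables. By maximality it is multilinear, so it
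is a nonzero multiple of the elementary symmetric function $e_u$.

Take $K$ and $L$ block diagonal, with $r$ blocks of size one followed by blocks
$K'$ and $L'$ of size $u$. The coefficient of
$\prod_{a\le r}(K_{aa}L_{aa})^{\mu_a}$ in $f[KL]$ is then a nonzero multiple of
$\det K'\det L'$. Every simple two-regular graph on $u$ vertices occurs in a
generic symmetric determinant, with coefficient plus or minus a power of two. By
Petersen's theorem, every four-regular graph is the edge-disjoint union of two
spanning two-regular graphs. Hence every simple four-regular graph on $u$ vertices
is contained in an active graph. For large $u$, some of them are expanders
\citep{Bollobas1988} and so have treewidth at least a constant times $u$
\citep{GroheMarx2009}.

\medskip\noindent\emph{The case $u<m/2$: reduction to one representation.}
Define partitions $\kappa_i=\lfloor\mu_i/2\rfloor$ and
$\kappa_i'=\lceil\mu_i/2\rceil$. Put
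\[
 s=|\kappa|\ge(m-u)/3\ge m/6,\qquad v=|\kappa'|=m-s.
\]
Divide $[2m]$ into $s$ blocks of size four and $v-s$ blocks of size two. Let
$\mathcal M$ be the set of perfect matchings of $[2m]$. A pair
$\xi,\xi'\in\mathcal M$ defines a graph $G(\xi,\xi')$ whose vertices are the
blocks, with $K$-edges $\xi$ and $L$-edges $\xi'$. Let $\lambda(\xi,\xi')$ list
half the cycle lengths of $\xi\cup\xi'$.

Let $\Phi$ be the symmetric matrix on $\R^{\mathcal M}$ with entries
$\inner f{p_{\lambda(\xi,\xi')}}$. Let $P$ be the orthogonal projection that
averages over the permutations of $[2m]$ preserving each block. These permutations
are exactly the entirely local linkings of $G(\xi,\xi')$. By \eqref{eq:linking}
with $A=I$,
\begin{equation}\label{eq:Phi}
 [M_{G(\xi,\xi')}]f[KL]\ \text{ is a positive multiple of }\
 (\Phi P\delta_\xi)(\xi'),
\end{equation}
where $\delta_\xi$ is the coordinate vector of $\xi$.

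We use three classical facts \citep[Section~VII.2]{Macdonald1995}. The permutation
representation $\R^{\mathcal M}$ is the direct sum of the irreducible
representations indexed by $2\nu$, $\nu\vdash m$, each occurring once. The
orthogonal projection $\Pi_\nu$ onto that summand has entries proportional to
$\inner{Z_\nu}{p_{\lambda(\xi,\xi')}}$, where $Z_\nu$ is the zonal polynomial. The
$Z_\nu$ form a basis of $\Lambda$, and the leading monomial of $Z_\nu$ is $x^\nu$.

It follows that $\Phi=\sum_\nu a_\nu\Pi_\nu$ with $a_\mu\ne0$. Call $\xi$
\emph{good} if $\Pi_\mu P\delta_\xi\ne0$. For good $\xi$ we have
$\Phi P\delta_\xi\ne0$, so by \eqref{eq:Phi} some $G(\xi,\xi')$ is active. It
remains to find a good $\xi$ whose $K$-edges alone have large treewidth.

\medskip\noindent\emph{Many matchings are good.}
Let $N(\nu)$ be the number of standard tableaux of shape $\nu$. The projections
$P$ and $\Pi_\mu$ commute, and the symmetric group is transitive on $\mathcal M$.
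Hence
\[
 \|\Pi_\mu P\delta_\xi\|^2\le\|\Pi_\mu\delta_\xi\|^2
 =\frac{N(2\mu)}{|\mathcal M|},
 \qquad
 \sum_\xi\|\Pi_\mu P\delta_\xi\|^2=\tr(\Pi_\mu P)=:N_\ast .
\]
The fraction of good matchings is therefore at least $N_\ast/N(2\mu)$. By Young's
rule, $N_\ast$ counts the semistandard tableaux of shape $2\mu$ in which each of
$1,\ldots,s$ occurs four times and each of $s+1,\ldots,v$ occurs twice.

Take four standard tableaux of shapes $\kappa,\kappa,\kappa',\kappa'$, merge their
corresponding rows, and sort each row. The result has the required shape and
content. It is semistandard: the condition is that, for all $i$ and $j$, row $i+1$
has no more entries $\le j$ than row $i$ has entries $\le j-1$, and this is
preserved by merging. Each of the $2m$ cells comes from one of four tableaux, so a
given result arises at most $4^{2m}$ times. Thus
\[
 N_\ast\ge4^{-2m}N(\kappa)^2N(\kappa')^2.
\]
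Conversely, group the columns of a standard tableau of shape $2\mu$ by their index
modulo four. The groups have shapes $\kappa',\kappa',\kappa,\kappa$. The tableau is
determined by the group of each entry and the relative order within each group, so
\[
 N(2\mu)\le4^{2m}N(\kappa)^2N(\kappa')^2 .
\]
At least a fraction $256^{-m}$ of the matchings are therefore good.

\medskip\noindent\emph{Few matchings have small treewidth.}
Fix an integer $R$ with $24eR^{-1/12}<1/256$, and assume $m\ge R$. Suppose that the
graph of $\xi$ has a tree decomposition with bags of size at most $m/(48R)$. Root
the decomposition. Repeatedly choose a lowest node whose subtree contains more than
$m/R$ remaining vertices, mark its bag, and discard those vertices. There are fewer
than $R$ rounds. So at most $m/48$ vertices are marked, and deleting them leaves
components with at most $m/R$ vertices.

Treat these components and the marked vertices as separate classes, and merge two
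classes whenever their union has at most $m/R$ vertices. This ends with at most
$3R$ classes. Degrees are at most four, so at most $m/12$ edges join different
classes.

There are at most $(3R)^{v}$ assignments of vertices to classes. Given one,
generate $\xi$ by repeatedly choosing the partner of the smallest unmatched point.
There are at most $2^m$ ways to specify which steps leave their class. A step
within a class has at most $4m/R$ options, and any other step has at most $4m$.
Since $|\mathcal M|\ge m!\ge(m/e)^m$ and $v\le5m/6$, the fraction of such matchings
is at most
\[
 \frac{(3R)^{v}\,2^m(4m)^mR^{-11m/12}}{(m/e)^m}
 \le(24eR^{-1/12})^m<256^{-m}.
\]
Some good matching consequently has treewidth greater than $m/(48R)-1$.
\end{proof}

\section{Extracting one graph from the estimator}\label{app:reduction}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
By Corollary~\ref{cor:active}(a), there is an $n$ between $4mvN$ and $4mvN+2m$
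with $\gamma_n(G)\ne0$. Set $A^{ba}=(A^{ab})^{\mathsf T}$, and use the all-ones
matrix for $A^{aa}$ and for nonadjacent pairs. For $s\in\{0,\ldots,4m\}$, index
$vNs$ of the observations by $(a,i,c)\in[v]\times[N]\times[s]$. With symmetric
arrays of variables $z$ and $z'$, put
\[
 K_{(a,i,c),(b,j,c')}=z_{ab}A^{ab}_{ij},\qquad
 L_{(a,i,c),(b,j,c')}=z'_{ab}A^{ab}_{ij}.
\]
Fill the remaining rows and columns with zeros, so that $n$ does not change with
$s$.

For any graph $G'$, the sum $\hom(G')$ is $s^{v(G')}$ times a polynomial in $z,z'$.
The monomial $s^vM_G(z,z')$ can arise only if $G'$ has $v$ vertices and the first
coordinates of the labels map $G'$ onto $G$. That map is then an isomorphism. Hence
the coefficient of this monomial in $\widehat f_n$ is
\[
 \gamma_n(G)\aut(G)\operatorname{col}(G;A).
\]
The degree in $s$ is at most $4m$. The number of other variables and their degrees
are bounded in terms of $m$. Interpolation on a fixed integer grid therefore
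recovers the coefficient.

Finally, adding $\eta I$ for a large enough integer $\eta=O_f(n)$ makes both
matrices positive definite and leaves $\widehat f_n$ unchanged. In the setting of
Section~\ref{sec:single}, we instead use $m+1$ such values of $\eta$ and
extrapolate to $\eta=0$.
\end{proof}

\section{Proofs for a single covariance operator}\label{app:single}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
By the one-color form of Corollary~\ref{cor:active}(c), every graph with $m$ edges
has a nonzero coefficient in the estimator of $\tr(\Sigma^m)$. Some such graph has
treewidth at least three exactly when $m\ge6$. Lemma~\ref{lem:basic} now gives (a).

\medskip\noindent\emph{Upper bound.}
Put $b=b(f)$ and consider the degree-$j$ part of $f$. If $j\le b$, its graphs have
at most $b$ edges. Otherwise each of its monomials involves at least $j-b$
variables. It therefore vanishes in $j-b-1$ variables, and is a combination of
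products of elementary symmetric functions, each with a factor $e_i$, $i\ge j-b$.
By the Cauchy--Binet formula, $e_i[KV]$ is a linear combination of minors of $K$.
Their monomials are graphs of maximum degree two. An active graph is thus a graph
of treewidth at most two with at most $b$ added edges. Each added edge raises the
treewidth by at most one.

\medskip\noindent\emph{A large exponent.}
Assume $b\ge1$. Among the monomials $x^\mu$ of $f$ with excess $b$, choose one that
maximizes $\sum_i\mu_i^2$, with $\mu$ a partition. Replace $f$ by its part of
degree $|\mu|$. From $\sum_jq_jx^j=\exp\{\sum_jp_jx^j/(2j)\}$ we obtain
\[
 \prod_i\sum_jq_jx_i^j=\sum_\lambda p_\lambda\,p_\lambda(x)/\zeta_\lambda .
\]
Hence $\inner f{q_{\mu_1}q_{\mu_2}\cdots}=[x^\mu]f\ne0$.

Let $G_0$ be any graph with $\mu_1$ edges. Since $T_0(G_0)$ is a positive multiple
of $q_{\mu_1}$, the product $q_{\mu_1}q_{\mu_2}\cdots$ lies in the ideal of
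Lemma~\ref{lem:ideal} for the graphs containing $G_0$. One of these graphs is
therefore active. Taking $G_0$ to contain an expander, or any loopless graph when
$\mu_1$ is small, gives $w_1(f)\ge\max(1,c'\mu_1)$ for an absolute $c'>0$.

\medskip\noindent\emph{A repeated exponent.}
Some value $a\ge2$ occurs $r\ge b/\mu_1^2$ times in $\mu$. Any different
distribution of the total exponent $ar$ among those $r$ variables would keep the
excess at least $b$ and increase the sum of squares. No such monomial occurs in
$f$.

Take $K$ block diagonal, with one block $K'$ of size $r$ and a block of size one
for each other part of $\mu$. Extract the corresponding powers $\mu_i$ of these
diagonal entries from $f[K]$. What remains is a nonzero multiple of $(\det K')^a$.

Let $g$ be the largest even integer with $g^2\le r$. Set to zero all entries of
$K'$ except those on the edges of a $g\times g$ grid and the diagonal entries
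outside it. By the theorem of \citet{Kasteleyn1961}, the signs of the edge
variables can be chosen so that the grid determinant is, up to sign, the square of
the generating polynomial of its perfect matchings. The $2a$th power of that
polynomial has no cancellation. Since $2a\ge4$ and four perfect matchings cover the
grid, some active graph contains the whole grid. Its treewidth is at least
$g\ge\sqrt r-2$.

Together with $w_1(f)\ge1$, this gives $r\le9w_1(f)^2$. Hence
$b\le\mu_1^2r\le9w_1(f)^4/c'^2$, which proves (b).

\medskip\noindent\emph{Computation.}
If $b(f_i)$ is bounded, dynamic programming gives a common exponent. Otherwise the
active graphs have unbounded treewidth, and Proposition~\ref{prop:reduction}
together with Marx's theorem excludes one. This proves (c).
\end{proof}

\end{document}
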